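# A sharp signal threshold for polynomial-time subset selection in very sparse regression, under a sparse PCA hypothesis

Claude

*Autonomous unpublished manuscript*

**Splicing finds the best subset in polynomial time when the design is nearly orthogonal and every effect is strong. We ask how weak the effects can be. Consider a Gaussian linear model with standardized predictors, known sparsity $s\le p^\gamma$ for a small $\gamma>0$, and $2s$-sparse eigenvalues at least $c>1/2$. Measure the smallest squared coefficient in units of $2\sigma^2(\log p)/n$, and take the worst case over such designs. The true subset can be recovered above $1/c$ and not below. Exhaustive best-subset selection has threshold $1/c^2$. A splicing rule that exchanges one pair of variables at a time succeeds above $1/(2c-1)^2$. If sparse principal component analysis (PCA) with a negative, equal-sign spike is hard, then below this level no polynomial algorithm finds even a fixed fraction of the true variables. Under the same hypothesis, exhaustive search outperforms all polynomial algorithms at every positive restricted isometry constant. The first and third thresholds extend to sparse eigenvalues of any order $ts$, $t\ge2$.**

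best-subset selection | splicing | weak effects | computational threshold

> **Significance.** Fast selection methods need stronger effects than exhaustive search does. For very sparse Gaussian regression under a sparse eigenvalue bound, and assuming that a sparse PCA problem is hard, we show that this loss is unavoidable and find its exact worst-case size. A form of splicing attains the limit.

Consider the linear model

$$y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \epsilon\sim N(0,\sigma^2I),\tag*{[1]}$$

in which $\beta^*$ has support $\mathcal A^*$ of size $s$. Best-subset selection estimates $\mathcal A^*$ by solving

$$\min_\beta\ L(\beta)=\tfrac1n\|y-X\beta\|^2\quad\text{subject to }\|\beta\|_0\le s.\tag*{[2]}$$

This problem is NP-hard in general (1). Zhu et al. (2) showed that their splicing algorithm solves it with high probability under two main requirements. The sparse eigenvalues of the design must be close to one, and $b^*=\min_{j\in\mathcal A^*}(\beta_j^*)^2$ must be much larger than $s\log p\log\log n/n$. They left selection with many weak effects as an open problem. Behind it lies a basic question: on a well-conditioned design, can a polynomial algorithm recover every signal that exhaustive search recovers?

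Earlier work settles the order of magnitude. Nonconvex penalties recover $\mathcal A^*$ when $b^*$ is a large multiple of $\sigma^2(\log p)/n$, with the multiple depending on the design (3, 4). Exhaustive search is known to depend more mildly on the design (5, 6). Exact constants are available for orthogonal and independent Gaussian designs (7, 8), where fast methods lose nothing.

Several computational barriers are also known. Zhang, Wainwright, and Jordan (9) proved one for sparse prediction with small restricted eigenvalues, and Gao and Aragam (10) gave a counterpart for selection. Refs. 11 and 12 derive sample-size barriers for ill-conditioned designs from negative-spike sparse PCA. Lin, Mirrokni, and Woodruff (13) show, under the small-set expansion hypothesis, that the model size needed to match the optimum of [2] grows almost linearly in the condition number. To our knowledge, none of these results locates the signal strength that polynomial algorithms need, or gives a barrier to recovery under the design conditions of ref. 2.

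We make three contributions, all for standardized designs with $ts$-sparse eigenvalues at least $c$ and for $s$ at most a small power of $p$. Put

$$\kappa=\frac{tc-1}{t-1},\qquad\text{so that }\kappa=2c-1\text{ when }t=2.$$

First, if $\kappa>0$, a splicing algorithm recovers $\mathcal A^*$ once $nb^*/(2\sigma^2\log p)$ exceeds $1/\kappa^2$ by a fixed amount. Second, and this is the main result, no polynomial algorithm improves that constant if a sparse PCA problem is hard. Third, the constant without computational limits is $1/c$, which is strictly smaller.

We write $G=X^\top X/n$ and use $\|\cdot\|$ for the Euclidean norm. A vector is $k$-sparse if it has at most $k$ nonzero entries. The smallest and largest values of $w^\top Gw$ over $k$-sparse unit vectors are $c_-(k)$ and $c_+(k)$. The indicator vector of a set $S$ is $\mathbf 1_S$. A *polynomial algorithm* may be randomized, and uses a number of real arithmetic operations and random draws that is polynomial in $n$, $p$, and $\log(2+\|y\|/\sigma)$.

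## Method

**The Sacrifice Ratio.** For a set $\mathcal A$, let $\beta^{\mathcal A}$ be the least-squares fit supported on $\mathcal A$, and let $d^{\mathcal A}=X^\top(y-X\beta^{\mathcal A})/n$. With standardized columns, the backward and forward sacrifices of ref. 2 are $(\beta_j^{\mathcal A})^2/2$ and $(d_j^{\mathcal A})^2/2$. That paper ranks the two kinds separately. Our analysis compares them through

$$\rho(\mathcal A)=\frac{\max_{j\notin\mathcal A}|d_j^{\mathcal A}|}{\min_{j\in\mathcal A}|\beta_j^{\mathcal A}|},\tag*{[3]}$$

which is infinite if the denominator vanishes. A ratio below $c$ will certify that $\mathcal A$ is the best subset. A ratio below $\kappa$ will make it easy to find.

**Pairwise Splicing.** For $t=2$, splices of size one suffice, provided the pair is chosen after refitting. This exchange rule is classical (14), and related rules are analyzed in refs. 15–17.

> **Algorithm 1: Pairwise splicing.**
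> 1) Input $X$, $y$, and any set $\mathcal A$ of size $s$.
> 2) Among the sets obtained by exchanging one variable of $\mathcal A$ for one outside it, find a set $\mathcal A'$ that minimizes $L(\beta^{\mathcal A'})$.
> 3) If $L(\beta^{\mathcal A'})<L(\beta^{\mathcal A})$, set $\mathcal A=\mathcal A'$ and return to step 2. Otherwise output $\mathcal A$.

**Averaged Splicing.** To exploit eigenvalues of higher order, we keep a mixture of $s$-sparse fits. Only its mean $m$ and total variance $v$ are stored. Put $\nu=2c-\kappa$ and $J(m,v)=L(m)+\nu v$. The update is a Frank–Wolfe step (18) on a nonconvex relative of the perspective relaxation (19).

> **Algorithm 2: Averaged splicing.**
> 1) Input $X,y,s,c,t$. Set $m=0$ and $v=0$.
> 2) Let $\mathcal A$ index the $s$ largest $|m_j|$. If $\rho(\mathcal A)<c$, output $\mathcal A$.
> 3) Put $d=X^\top(y-Xm)/n$. Form $w$ by keeping the $s$ entries of $m+d/\nu$ of largest magnitude, and put $g=w-m$.
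> 4) Replace $(m,v)$ by $\big(m+\eta g,\ (1-\eta)v+\eta(1-\eta)\|g\|^2\big)$, where $\eta\in[0,1]$ minimizes the new value of $J$. Return to step 2.

## Theoretical Results

**Conditions.** Fix $t\ge2$, $c\in(0,1)$, and $B>0$.

1) Model [1] holds with a fixed design, and $X_j^\top X_j=n$ for every $j$.
2) $c_-(ts)\ge c$.
3) $1\le s\le p^\gamma$.
4) $b^*\ge B\lambda^2$, where $\lambda=\sigma\sqrt{2(\log p)/n}$.

A procedure is *consistent at level $B$* if, for some $\gamma>0$, the probability $P(\hat{\mathcal A}\ne\mathcal A^*)$ tends to zero as $p\to\infty$, uniformly over conditions 1–4. Procedures may know $s,\sigma,c,t$, and $B$. Our negative results therefore hold for every $\gamma>0$.

The computational lower bound, and nothing else, uses the following assumption.

**Hypothesis 1.** *For every $\theta\in(0,1)$ there is an integer $K\ge3$ with the following property. Let $N=s^K$ and $n=\lceil s\log^2s\rceil$. Under $P_0$, draw $2n$ independent vectors from $N(0,I_N)$. Under $P_1$, choose a uniformly random $s$-subset $S$ and draw them from $N(0,I_N-\theta\mathbf 1_S\mathbf 1_S^\top/s)$. Then every randomized polynomial-time test satisfies $P_1(\text{reject})-P_0(\text{reject})\to0$ as $s\to\infty$.*

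***Remark 1:*** Known polynomial algorithms for negative-spike sparse PCA need about $s^2$ samples, far more than are supplied here. Hardness of this problem is studied or assumed in refs. 11, 12, 20, and 21. It is usually stated with random signs on the spike. Equal signs make the assumption formally stronger in that respect, so we verify the standard low-degree evidence for our version.

**Proposition 1.** *For all $\theta\in(0,1)$ and $K\ge3$, every polynomial $F$ in the data of degree at most $s/\sqrt{2n}$ satisfies $(E_1F-E_0F)^2\le(3/s)\operatorname{Var}_0F$.*

**Computational Theory.** The first theorem is deterministic.

**Theorem 1.** *Let $X$ have standardized columns and satisfy condition 2, and let $y$ be arbitrary. Let $\mathcal O$ be a set of size $s$. Write $\rho=\rho(\mathcal O)$, $\mu_0=\min_{j\in\mathcal O}|\beta_j^{\mathcal O}|$, and $\Lambda_\omega=\log\{8\|y\|^2/(n\omega\mu_0^2)\}$.*

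1) *If $\rho<c$, then $\beta^{\mathcal O}$ is the unique solution of* [2].
2) *If $\omega=2c-1-\rho>0$, Algorithm 1 outputs $\mathcal O$ from every starting set, after $O(s^2\omega^{-1}\Lambda_\omega)$ iterations.*
3) *If $\omega=\kappa-\rho>0$ and $s\ge(40/\omega)^3$, Algorithm 2 outputs $\mathcal O$ after $O(s^4\omega^{-4}\Lambda_\omega)$ iterations.*
4) *If $\rho<3c-2$, the fixed-size splicing algorithm of ref. 2, run with threshold $\tau_s=0$ and with ties broken arbitrarily, outputs $\mathcal O$.*

**Statistical Theory.** Applying Theorem 1 to the true subset gives the positive half of the threshold.

**Theorem 2.** *If $\kappa>0$ and $B>1/\kappa^2$, some polynomial algorithm is consistent at level $B$. With probability tending to one, its least-squares fit also solves* [2]. *For $t=2$ one may use Algorithm 1. For $t>2$ one may use Algorithm 2, with exhaustive search when $s$ is below a constant that depends on $B,c,t$.*

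For Gaussian errors and this range of $s$, Theorem 2 removes the factor $s\log\log n$ from the signal condition of ref. 2. It needs no upper eigenvalue bound. The next theorem shows that its constant is the right one.

**Theorem 3 (Limit of Polynomial Algorithms).** *Assume Hypothesis 1. Fix $C\in(1,\infty)$ and put*

$$\kappa_C=c-\frac{1-c}{t-1+t(1-c)/(C-1)}.\tag*{[4]}$$

*Suppose $B\max(\kappa_C,0)^2<1$, and let $\gamma>0$. There is a sequence of distributions on $(X,\beta^*)$, with $p\to\infty$, whose instances satisfy conditions 1–4 and $c_+(ts)\le C$. On this sequence, every polynomial algorithm that returns at most $s$ variables has*

$$E|\hat{\mathcal A}\cap\mathcal A^*|/s\to0.$$

Since $\kappa_C\downarrow\kappa$ as $C\to\infty$, the two theorems meet.

**Corollary 1.** *Assume Hypothesis 1. If $c>1/t$, a consistent polynomial algorithm exists at every level $B>1/\kappa^2$ and at no level $B<1/\kappa^2$. If $c\le1/t$, none exists at any level.*

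The hard designs have independent Gaussian rows before standardization. All predictors share one common factor, and the true predictors have a small negative correlation in addition. Their effects partly cancel. When each has coefficient $\mu$, its marginal association exceeds that of a null predictor by only about $\kappa\mu$. If this is below the noise level $\lambda$, many null predictors look equally good, and separating them is a sparse PCA problem.

The obstacle is computational, as the next theorem shows.

**Theorem 4.**

1) *Some estimator is consistent at each level $B>1/c$, and none is consistent at a level $B<1/c$.*
2) *Exhaustive solution of* [2] *is consistent at every level $B>1/c^2$. If $t=2$ and $c>1/2$, it is not consistent at any level $B<1/c^2$.*

**Table 1. Thresholds for $B$ under conditions 1–4, with $t=2$ and $1/2<c<1$**

| Procedure | Threshold | Lower bound |
|---|---|---|
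| Any estimator | $1/c$ | Unconditional |
| Exhaustive best subset | $1/c^2$ | Unconditional |
| Any polynomial algorithm | $1/(2c-1)^2$ | Under Hypothesis 1 |

***Remark 2:*** Suppose the $2s$-sparse eigenvalues lie in $[1-\delta,1+\delta]$. Then $\kappa_C=1-4\delta/3<c$. Under Hypothesis 1, every $\delta\in(0,1)$ therefore admits a range of signals that exhaustive search recovers and polynomial algorithms do not. At $\delta=0.1877$, which suffices for the design conditions of ref. 2, this range contains $1.52\le B\le1.77$.

***Remark 3:*** Theorem 2 does not need $s$ if $\sigma$ is known. Run the algorithm with sizes $1,2,\ldots$, and accept the first output with $\|d^{\mathcal A}\|_\infty\le\lambda<c\min_{j\in\mathcal A}|\beta_j^{\mathcal A}|$.

## Summary

In very sparse Gaussian regression, a lower sparse eigenvalue determines exactly how weak a recoverable effect can be in the worst case. Under Hypothesis 1, it also determines a strictly larger limit for polynomial algorithms, and a form of splicing attains that limit. Part of the difficulty with weak effects noted in ref. 2 is then shared by all efficient methods.

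The results have four limitations. The computational lower bound is conditional. The thresholds are not determined when $\log s/\log p$ is a fixed positive number. When a finite upper eigenvalue bound $C$ is also prescribed and $\kappa>0$, we place the polynomial threshold only between $1/\kappa_C^2$ and $1/\kappa^2$. Finally, we do not show that the original splicing rule is optimal.

## Appendix: Proofs

### A. Proof of Theorem 1

Write $x=\beta^{\mathcal O}$ and $d^\circ=d^{\mathcal O}$, so that $d^\circ$ vanishes on $\mathcal O$. Let $w$ be supported on a set $\mathcal W$ with $|\mathcal W|\le s$. Then $|\mathcal O\setminus\mathcal W|\ge|\mathcal W\setminus\mathcal O|$. Since $2\mu_0|w_j|\le\mu_0^2+w_j^2$,

$$2|d^{\circ\top}w|\le\rho\big(\|x_{\mathcal O\setminus\mathcal W}\|^2+\|w_{\mathcal W\setminus\mathcal O}\|^2\big)\le\rho\|x-w\|^2.\tag*{[5]}$$

**Part 1.** By [5] and condition 2,

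$$L(w)-L(x)=(w-x)^\top G(w-x)-2d^{\circ\top}w\ge(c-\rho)\|w-x\|^2.$$

**Part 2.** Let $\mathcal A\ne\mathcal O$ be the current set, with $u=\beta^{\mathcal A}$ and $d=d^{\mathcal A}$. Put $\mathcal I=\mathcal A\setminus\mathcal O$ and $\mathcal J=\mathcal O\setminus\mathcal A$, both of size $k$.

Minimizing over the coefficients in $\mathcal A\cap\mathcal O$ leaves a quadratic loss on $\mathcal I\cup\mathcal J$. Its matrix $\tilde G$ is a Schur complement, so $\tilde G\succeq cI$ and $\tilde G_{jj}\le1$. Let $u'$ and $x'$ be the restrictions of $u$ and $x$ to $\mathcal I\cup\mathcal J$, and put $h=x'-u'$. The residuals of both fits are orthogonal to the common columns. Hence $d=d^\circ+\tilde Gh$ on $\mathcal I\cup\mathcal J$.

Exchange $i\in\mathcal I$ for $j\in\mathcal J$, give variable $j$ the coefficient $x_j$, and refit the common variables. The loss changes by at most

$$u_i^2+x_j^2-2d_jx_j-2u_ix_j\tilde G_{ij}.$$

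Put $q=u'^\top\tilde Gx'$. By [5], $k$ times the average of this expression over all pairs is

$$\|h\|^2-2d^\top h-2q/k\ \le\ (1+\rho)\|h\|^2-2\big(h^\top\tilde Gh+q/k\big).$$

The last bracket is at least $c\|h\|^2$. This is immediate if $q\ge0$. If $q<0$, the bracket is at least

$$h^\top\tilde Gh+2q=x'^\top\tilde Gx'+u'^\top\tilde Gu'\ge c\|h\|^2.$$

Some exchange therefore lowers the loss by at least $\omega\|h\|^2/k$.

The excess loss $L(u)-L(x)=h^\top\tilde Gh-2d^{\circ\top}u$ lies between $\omega\mu_0^2$ and $3k\|h\|^2$. Each iteration thus multiplies it by at most $1-\omega/(3s^2)$. It is initially at most $\|y\|^2/n$, which gives the iteration bound. By part 1, the algorithm stops on reaching $\mathcal O$.

**Part 3.** We first transfer condition 2 from sparse vectors to their mixtures. The sampling argument is in the tradition of Maurey's method and the transfer principle of ref. 22.

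**Lemma 1.** *Let $s\ge8$ and $\delta=s^{-1/3}$. Let $\chi$ be a finitely supported random $s$-sparse vector with mean $m$ and $E\|\chi-m\|^2=v$. Put $h=x-m$ and $D=\|h\|^2+v=E\|x-\chi\|^2$. Then*

$$h^\top Gh\ge c\|h\|^2-(c-\kappa)v-10\delta D.$$

*Proof.* Put $r=t-1\ge1$ and $\pi_j=P(\chi_j\ne0)$. Then $\sum_j\pi_j\le s$ and $m_j^2\le\pi_jE\chi_j^2$.

For $j\notin\mathcal O$ with $m_j\ne0$, let $I_j$ be independent Bernoulli variables with means $q_j=\min\{1,(1-\delta)r\pi_j\}$, and set $w_j=h_jI_j/q_j$. For all other $j$, set $w_j=h_j$ and $I_j=0$. Then $Ew=h$. Since $1/q_j-1\le(1/\pi_j-1)/r+2\delta/\pi_j$,

$$\sum_j\operatorname{Var}w_j\le v/r+2\delta D,\qquad E\|w\|^2\le2D.$$

Let $M=\sum_jI_j$. Its mean and variance are at most $(1-\delta)rs$. If $M\le rs$, then $w$ is $ts$-sparse and $w^\top(G-cI)w\ge0$. Otherwise this quantity is at least $-\|w\|^2$.

For each $j$, the event $M>rs$ implies $M-I_j>rs-1$. The latter event is independent of $w_j$, and Chebyshev's inequality bounds its probability by $rs/(\delta rs-1)^2\le4\delta$. Therefore

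$$-8\delta D\le E\,w^\top(G-cI)w=h^\top(G-cI)h+(1-c)\sum_j\operatorname{Var}w_j.$$

The lemma follows because $(1-c)/r=c-\kappa$. ∎

Step 4 of Algorithm 2 mixes the current law with a point mass at $w$. Hence $(m,v)$ always comes from a random vector as in Lemma 1. We have $\delta\le\omega/40$ and $c\le\nu\le1$.

Averaging [5] gives $2|d^{\circ\top}m|\le\rho D$. Every $2s$-sparse $z$ satisfies $z^\top Gz\le2s\|z\|^2$, so Jensen's inequality gives $h^\top Gh\le2sD$. With Lemma 1, the excess

$$\Delta=J(m,v)-L(x)=h^\top Gh-2d^{\circ\top}m+\nu v$$

therefore satisfies

$$\omega D/2\le\Delta\le4sD.\tag*{[6]}$$

A step of size $\eta$ changes $J$ by at most $-\eta\Gamma+\eta^2g^\top Gg$, where $\Gamma=2d^\top g-\nu\|g\|^2+\nu v$. The vector $w$ in step 3 maximizes $\Gamma$ over $s$-sparse vectors. Comparing it with $x$, and using $d=Gh+d^\circ$ and Lemma 1, we obtain

$$\Gamma\ge2h^\top Gh-\rho D-\nu\|h\|^2+\nu v\ge(\kappa-\rho-20\delta)D\ge\omega D/2.$$

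With $z=w-x$, the same comparison reads $2d^\top z-\nu\|z\|^2-2\nu z^\top h\ge0$. By [5],

$$(\nu-\rho)\|z\|^2\le2z^\top Gh-2\nu z^\top h\le6s\|z\|\sqrt D.$$

Thus $\|z\|\le6s\sqrt D/\omega$. Since $g=z+h$, it follows that $g^\top Gg\le100s^3D/\omega^2$.

The choice $\eta=\omega^3/(400s^3)$ now lowers $\Delta$ by at least $\omega^4\Delta/(6400s^4)$. Initially $\Delta\le\|y\|^2/n$. Once $\Delta<\omega\mu_0^2/8$, [6] gives $\|h\|<\mu_0/2$, and step 2 selects and accepts $\mathcal O$. By part 1, no other set can be accepted earlier.

**Part 4.** This argument resembles those in refs. 15 and 16. The loss decreases strictly, so the algorithm stops at some set $\mathcal A$. Write $u=\beta^{\mathcal A}$ and $d=d^{\mathcal A}$. Its splice of size one removes an $i$ with smallest $|u_i|$ and adds a $j$ with largest $|d_j|$. That splice does not lower the loss.

Condition 2 gives $|G_{ij}|\le1-c$. Giving variable $j$ the coefficient $|u_i|\operatorname{sign}(d_j)$, or $d_j$ if $u_i=0$, shows that $|d_j|\le(2-c)|u_i|$. With $h=x-u$, we get

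$$(2c-\rho)\|h\|^2\le2d^\top h\le2(2-c)|u_i|\,\|x_{\mathcal O\setminus\mathcal A}\|_1\le(2-c)\|h\|^2.$$

As $\rho<3c-2$, this forces $h=0$. ∎

### B. Proofs of Theorem 2 and Remark 3

Take $\mathcal O=\mathcal A^*$. Choose $\eta>0$ with $\sqrt B-\eta>1/\kappa$, and take $0<\gamma<c\eta^2$.

Each $d_j^\circ$ is centered normal with variance at most $\sigma^2/n$. Each $x_j-\beta_j^*$, $j\in\mathcal O$, is centered normal with variance at most $\sigma^2/(cn)$. Outside an event of probability at most $(\pi\log p)^{-1/2}+2sp^{-c\eta^2}=o(1)$, we therefore have

$$\|d^\circ\|_\infty\le\lambda,\qquad\mu_0\ge(\sqrt B-\eta)\lambda.\tag*{[7]}$$

Then $\kappa-\rho$ is bounded below by a positive constant and $n\mu_0^2\ge\sigma^2$, so Theorem 1 applies. Halting at the resulting iteration bound makes the algorithms polynomial on every input.

For Remark 3, [7] shows that $\mathcal O$ passes the test. Suppose that a different set $\mathcal A$ of size at most $s$ also passes. Put $u=\beta^{\mathcal A}$ and $h=x-u$. Then

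$$h^\top Gh=d^{\mathcal A\top}x+d^{\circ\top}u\le\lambda\big(\|x_{\mathcal O\setminus\mathcal A}\|_1+\|u_{\mathcal A\setminus\mathcal O}\|_1\big)<c\|h\|^2,$$

contrary to condition 2. ∎

### C. Proof of Theorem 3

**The Ensemble.** Take $\sigma=1$. Fix $c_1\in(c,1)$, $\ell>0$, $B_1>B$, an integer $Q\ge\max(2,1/\gamma)$, and $a\in(0,1)$ with

$$a\ge c_1-\frac{1-c_1}{t-1+(1-c_1)/\ell}.\tag*{[8]}$$

For $s\to\infty$, set

$$p=s^Q,\qquad n=\lceil s\log^2s\rceil,\qquad\mu^2=B_1\lambda^2,\qquad a'=\frac a{1-as\mu^2}.$$

Since $s\mu^2\to0$, we have $a'\to a$, and $a\le a'<1$ for large $s$.

Let $S$ be a uniformly random $s$-subset of $\{1,\ldots,p\}$. Let $U$ have $n$ independent rows with law $N(0,I-(1-a')\mathbf 1_S\mathbf 1_S^\top/s)$. With independent $f,\epsilon\sim N(0,I_n)$, define

$$Z=U+\sqrt{\ell/s}\,f\mathbf 1^\top,\qquad y=\mu Z\mathbf 1_S+\epsilon.\tag*{[9]}$$

Put $X_j=\sqrt nZ_j/\|Z_j\|$. Let $\beta_j^*=\mu\|Z_j\|/\sqrt n$ on $S$, and zero elsewhere. Then $y=X\beta^*+\epsilon$, with $\epsilon$ independent of $(X,\beta^*)$. The rows of $Z$ have covariance

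$$\Sigma=I-(1-a')\mathbf 1_S\mathbf 1_S^\top/s+\ell\,\mathbf 1\mathbf 1^\top/s.$$

**Lemma 2.** *With probability tending to one, $\|Zw\|^2/n=(1+o(1))w^\top\Sigma w$ uniformly over $ts$-sparse $w$, conditions 1–4 hold, and $c_+(ts)\le1+t\ell+o(1)$.*

*Proof.* Let $w$ be $ts$-sparse. Clearly $w^\top\Sigma w\le(1+t\ell)\|w\|^2$. For the lower bound, suppose $w$ has $\phi s$ nonzero entries in $S$. The case $\phi=0$ is trivial. Otherwise put $A_1=\sum_{j\in S}w_j/\sqrt s$ and $A_2=\sum_{j\notin S}w_j/\sqrt s$. Then $\|w\|^2\ge A_1^2/\phi+A_2^2/(t-\phi)$. Minimizing over $A_2$ gives

$$\begin{aligned}w^\top\Sigma w-c_1\|w\|^2&=(1-c_1)\|w\|^2+\ell(A_1+A_2)^2-(1-a')A_1^2\\&\ge\Big\{\frac{1-c_1}{\phi}+\frac{1-c_1}{t-\phi+(1-c_1)/\ell}-(1-a')\Big\}A_1^2.\end{aligned}$$

Because $t\ge2$, the expression in braces decreases on $0<\phi\le1$. At $\phi=1$ it is nonnegative by [8]. Thus the $ts$-sparse eigenvalues of $\Sigma$ lie in $[c_1,1+t\ell]$.

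The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ (23). Apply this after whitening each of the at most $p^{ts}$ supports of size $\lfloor ts\rfloor$, with $u^2=4ts\log p=o(n)$. This proves the first assertion. The others follow because $\Sigma_{jj}=1+O(1/s)$. ∎

We also need the fact that a few shifted coordinates cannot be detected below the level of the largest noise coordinate. This is a case of sparse mixture detection (24). We include a short proof.

**Lemma 3.** *Add $\tau\ge0$ to a uniformly random set of $k$ coordinates of a standard normal vector in $\mathbb R^M$. Put $R=\lfloor M/k\rfloor$, and suppose $u=\sqrt{2\log R}-\tau\ge0$. The resulting law is within total variation distance $2ke^{-u^2/4}$ of $N(0,I_M)$.*

*Proof.* Generate the set by choosing $k$ disjoint random blocks of size $R$, and then one uniform coordinate in each. Conditional on the blocks, both laws are products. It suffices to bound the distance on one block by $2e^{-u^2/4}$.

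On a block with standard normal coordinates $z_j$, the likelihood ratio is the average of $R$ independent variables $e^{\tau z_j-\tau^2/2}$. Split each according to whether $z_j>\tau+u$. The upper part has mean at most $e^{-u^2/2}$. The lower part has mean at most one and is bounded by $Re^{-u^2/2}$, so its variance is at most $Re^{-u^2/2}$. The likelihood ratio is therefore within $2e^{-u^2/2}+e^{-u^2/4}$ of one in $L^1$. Total variation is half the $L^1$ distance. ∎

**Choice of Parameters.** At $c_1=c$ and $\ell=(C-1)/t$, the right side of [8] equals $\kappa_C$. By continuity, we can satisfy [8] together with

$$1+t\ell<C,\qquad a^2B_1<1.$$

Let $K$ be given by Hypothesis 1 for $\theta=1-a$. Take $Q>K$ so large that

$$\sqrt{1-K/Q}-a\sqrt{B_1}>\sqrt{2K/Q}.\tag*{[10]}$$

The distribution in the theorem is the ensemble conditioned on conditions 2–4 and on $c_+(ts)\le C$. This event depends only on $(X,\beta^*)$, and its probability tends to one by Lemma 2. We may therefore work with the unconditioned ensemble.

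**Generating the Response First.** Put $g=\mu U\mathbf 1_S+\epsilon$, so that $y=\mu\sqrt{\ell s}\,f+g$. Each $g_i$ has variance $1+a's\mu^2=a'/a$, and its covariance with row $i$ of $U$ is $a'\mu\mathbf 1_S$. Gaussian conditioning gives

$$U=W+a\mu\,g\,\mathbf 1_S^\top,\tag*{[11]}$$

where $g$ is independent of $(W,S,f)$. Since $a'(1-as\mu^2)=a$, the rows of $W$ given $S$ are independent with law $N(0,I-\theta\mathbf 1_S\mathbf 1_S^\top/s)$. This is the planted law of Hypothesis 1. The remaining difficulty is that [11] uses the unknown set $S$.

**The Reduction.** Split the $2n$ input vectors into two $n\times N$ matrices $W^{(1)}$ and $W^{(2)}$. Place the columns of $W^{(1)}$ at uniformly random distinct positions in $\{1,\ldots,p\}$, and call the set of these positions $T$. Fill the other positions with independent standard normal columns, obtaining $W$. Draw $f\sim N(0,I_n)$ and $g\sim N(0,(a'/a)I_n)$. Now shift every input column:

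$$U'=W+a\mu\,g\,\mathbf 1_T^\top.$$

Form $Z$ and $X$ from $U'$ and $f$ as before, and put $y=\mu\sqrt{\ell s}\,f+g$. No step uses $S$.

Suppose the input comes from $P_1$, and identify its hidden set with its image $S\subset T$. Given $(S,f,g)$, the set $T\setminus S$ is a uniform $(N-s)$-subset of the complement of $S$, independent of $W$. The columns in $S$ have the same law in $U'$ and $U$, and are independent of the rest. The remaining columns differ only in their components along $g$, where those in $T\setminus S$ are shifted by

$$\tau=a\mu\|g\|=(a\sqrt{B_1}+o_P(1))\sqrt{2\log p}.$$

Apply Lemma 3 with $M=p-s$ and $k=N-s\le p^{K/Q}$. On an event for $g$ of probability tending to one, the conditional distance is at most

$$2\,p^{\,K/Q-\frac12\left(\sqrt{1-K/Q}-a\sqrt{B_1}\right)^2+o(1)}.$$

This tends to zero by [10]. Hence the simulated triple $(S,X,y)$ is within total variation distance $o(1)$ of the ensemble.

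**The Test.** Suppose a polynomial algorithm has $E|\hat{\mathcal A}\cap S|\ge2\alpha s$ on the ensemble, for some $\alpha>0$ and infinitely many $s$. On the simulated data under $P_1$, it then achieves $|\hat{\mathcal A}\cap S|\ge\alpha s$ with probability at least $\alpha-o(1)$.

Regard $\mathcal I=\hat{\mathcal A}\cap T$ as a set of input coordinates. Reject $P_0$ if $\mathcal I$ is nonempty and

$$\frac{\|W^{(2)}\mathbf 1_{\mathcal I}\|^2}{n|\mathcal I|}<1-\frac{\theta\alpha^2}2.$$

Under $P_0$, given $\mathcal I$, the statistic has law $\chi_n^2/n$. The rejection probability tends to zero. Under $P_1$, given $(\mathcal I,S)$, that law is multiplied by $1-\theta|\mathcal I\cap S|^2/(s|\mathcal I|)$. This factor is at most $1-\theta\alpha^2$ when $|\hat{\mathcal A}\cap S|\ge\alpha s$. The rejection probability is thus at least $\alpha-o(1)$ for infinitely many $s$, contrary to Hypothesis 1. ∎

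### D. Proof of Theorem 4

Again take $\sigma=1$. The upper bound in part 1 comes from a comparison with an orthogonal design. The interpolation is related to the entropic Kneser–Poulsen theorem (25). Here we need it for the support, with the coefficients as nuisance parameters. Let $H$ denote entropy and $I$ mutual information, both in nats.

**Lemma 4.** *Suppose $c_-(2s)\ge c$. Let $\beta$ have a finitely supported prior on $s$-sparse vectors, and let $S$ be its support. With independent standard normal vectors $\epsilon$ and $\epsilon'$,*

$$H(S\mid X\beta+\epsilon)\le H(S\mid\sqrt{cn}\,\beta+\epsilon').$$

*Proof.* For $u\in[0,1]$, let $Y_u=(\sqrt u\,X\beta+\epsilon,\ \sqrt{(1-u)cn}\,\beta+\epsilon')$. The identity of Guo, Shamai, and Verdú (26) states that, for a square-integrable vector $V$,

$$\frac d{du}I(V;\sqrt uV+\epsilon)=\tfrac12E\|V-E(V\mid\sqrt uV+\epsilon)\|^2.$$

Apply it to each component of $Y_u$, conditional on the other. With $q(w)=w^\top(G-cI)w$ and $\bar\beta=E(\beta\mid Y_u)$, this gives

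$$\frac d{du}I(\beta;Y_u)=\frac n2E\,q(\beta-\bar\beta).$$

The same formula holds for $I(\beta;Y_u\mid S)$, with $\bar\beta_S=E(\beta\mid Y_u,S)$ in place of $\bar\beta$. Subtract the two and use the law of total covariance:

$$\frac d{du}I(S;Y_u)=\frac n2E\,q(\bar\beta_S-\bar\beta)=\frac n4E\,q(\bar\beta_S-\bar\beta_{S'}).$$

Here $S'$ is an independent copy of $S$ given $Y_u$. The vector $\bar\beta_S-\bar\beta_{S'}$ is $2s$-sparse, so the derivative is nonnegative. Comparing $u=0$ with $u=1$ proves the lemma. ∎

**Part 1.** Let $cB>1$ and choose $\zeta\in(1,cB)$. In the orthogonal experiment of Lemma 4, select the coordinates whose magnitude exceeds $\sqrt{2\zeta\log p}$. Under condition 4, the expected number of errors is at most

$$2p^{1-\zeta}+sp^{-(\sqrt{cB}-\sqrt\zeta)^2}\le3p^{-\eta}$$

for some $\eta>0$, provided $\gamma$ is small. By subadditivity and concavity of entropy, the conditional entropy of $S$ is at most $p\,h_2(3p^{-1-\eta})=o(1)$, where $h_2$ is the binary entropy function.

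By Lemma 4, the same bound holds for $H(S\mid y)$. The Bayes error is at most $H(S\mid y)$, because $1-\max_ip_i\le-\sum_ip_i\log p_i$ for every probability vector. The bound is uniform over designs and over finitely supported priors on the admissible coefficient vectors.

For fixed $X$ and $s$, the randomized decision rules form a convex, weak-star compact set, on which each error probability is affine and continuous. Sion's minimax theorem (27) therefore gives a rule whose maximal error obeys the same bound.

Now let $cB<1$. Take $s=1$ and $n=p+1$, and let $X/\sqrt n$ consist of $\sqrt c\,I_p$ above the row $\sqrt{1-c}\,\mathbf 1^\top$. Put the coefficient $\sqrt B\lambda$ at a uniformly random position. The Bayes rule selects the largest of the first $p$ responses. The true one has mean $\sqrt{2cB\log p}$, while the largest of the others is $(1+o_P(1))\sqrt{2\log p}$. The probability of success tends to zero.

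**Part 2.** If $B>1/c^2$, choose $\eta>0$ with $\sqrt B-\eta>1/c$, and take $\gamma<c\eta^2$. Then [7] gives $\rho(\mathcal A^*)<c$ with probability tending to one, and part 1 of Theorem 1 applies.

Now let $t=2$, $c>1/2$, and $B<1/c^2$. In the ensemble [9], choose $c_1$, $B_1$, and $Q$ so that

$$\psi=\sqrt{(1-1/Q)/B_1}>c_1.$$

Take equality in [8]. Then $a\to2c_1-1$ as $\ell\to\infty$, so we can fix $\ell$ with $a<2\psi-1$.

For $j\notin S$, we have $Z_j^\top y/n=\sqrt{\ell/s}\,f^\top y/n+U_j^\top y/n$. The first term is $(\ell+o_P(1))\mu$. Given $y$, the second terms are independent centered normal variables with common variance $(1+o_P(1))/n$. The $s$ largest of them exceed $(\psi-o_P(1))\mu$. Let $\mathcal A$ be the corresponding set, and let $\Pi_{\mathcal A}$ be the projection onto the span of its columns. By Lemma 2,

$$\frac{\|\Pi_{\mathcal A}y\|^2}n\ge\frac{(y^\top Z\mathbf 1_{\mathcal A})^2}{n\|Z\mathbf 1_{\mathcal A}\|^2}\ge\Big\{\frac{(\ell+\psi)^2}{1+\ell}-o_P(1)\Big\}s\mu^2\ge(\ell+2\psi-1-o_P(1))s\mu^2.$$

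On the other hand, $\|\Pi_S\epsilon\|^2=O_P(s)$, and so $\|\Pi_Sy\|^2/n=(\ell+a+o_P(1))s\mu^2$. Thus $\mathcal A$ fits strictly better than $S$ with probability tending to one. By Lemma 2, conditions 1–4 also hold with probability tending to one. Exhaustive search is therefore not consistent. ∎

### E. Proof of Proposition 1

Put $D=s/\sqrt{2n}$, and let $M=|S\cap S'|$ for independent uniform $s$-subsets of $\{1,\ldots,N\}$. The formula of Bandeira, Kunisky, and Wein (28) for the low-degree likelihood ratio of the spiked Wishart model, with $2n$ samples, gives

$$\sup_{\deg F\le D}\frac{(E_1F-E_0F)^2}{\operatorname{Var}_0F}=\sum_{1\le k\le D/2}\binom{n+k-1}k\theta^{2k}E(M/s)^{2k}.$$

The binomial coefficient is at most $n^k$. For $j\ge1$, we have $P(M\ge j)\le(s^2/N)^j/j!\le1/(s\,j!)$. Dobiński's formula for the Bell numbers then gives $EM^{2k}\le(e/s)(2k)^{2k}$. The sum is at most

$$\frac es\sum_{k\ge1}\Big(\frac{nD^2}{s^2}\Big)^k=\frac es<\frac3s.\qquad∎$$
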